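# The Growth of Profile Entropy: Monotonicity, Rate, and the Cost of Competitive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile of a sample records how many symbols appear once, twice, and so on. Hao and Orlitsky determined its entropy up to logarithmic factors. We ask what one more observation adds to it. For every discrete distribution sampled a Poisson number of times, we show that profile entropy a) strictly increases, and gains at least half a nat per distinct frequency as the logarithm of the sample size advances by one; b) grows at a rate between one half and one times the mean of an explicit statistic of the profile, up to lower-order terms, with both constants optimal; c) bounds the cumulative cost of competing with the best natural estimator, so that every profile code yields an estimator whose total excess loss is at most the expected code length. For fixed sample sizes exact monotonicity fails, but the growth law holds up to a square-root error. We also correct an earlier extrapolation bound.

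**Contents.** 1 Introduction · 2 New Results · 3 Extension and Conclusion · Appendices A–F

## 1 Introduction

Instance-dependent guarantees replace the alphabet size with a measure of how complex the source appears at the current sample size. Such a measure changes as data accumulate, and its rate of change is the marginal cost of more data.

Consider the labeled histogram of an i.i.d. sample. It is a sum of independent vectors, so its entropy never decreases. Once the labels are erased, this argument is lost. A new observation may separate two equal frequencies, but it may also merge two different ones. For a fair coin, the unlabeled histogram of two tosses carries one bit, and that of three tosses only $0.81$ bits.

The entropy of the unlabeled histogram is the *profile entropy* of Hao and Orlitsky [8]. This paper asks whether it increases once such parity effects are averaged out, how fast it does so, and what the increase means statistically. We first fix notation and review related work.

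### 1.1 Profiles of a Growing Sample

Let $p$ be a distribution on a countable alphabet $\mathcal X$, and let $X^n\sim p$ be i.i.d. The *prevalence* $\varphi_\mu$ counts the symbols of multiplicity $\mu$. The *profile* is $\Phi^n=(\varphi_\mu)_{\mu\ge1}$, and its *dimension* $\mathcal D_n$ is the number of its nonzero entries. Logarithms are natural.

We also need a weighted form of the dimension,
$$
\mathcal W_n:=\sum_{\mu\ge1}s(\varphi_\mu),\qquad s(z):=\log z!-z\log z+z .
$$
We call it the *Stirling dimension*. Note that $s(0)=0$ and $1\le s(z)\le 1+\frac12\log z\le z$ for integers $z\ge1$. Hence $\mathcal W_n\ge\mathcal D_n$, with equality when no two observed symbols tie.

For an independent sample size $N\sim\mathrm{Poi}(t)$, write
$$
\mathcal H(t):=H(\Phi^N),\qquad D(t):=\mathbb E\,\mathcal D_N,\qquad W(t):=\mathbb E\,\mathcal W_N .
$$
Our subject is $t\mathcal H'(t)$, the entropy gained per unit of $\log t$.

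### 1.2 Applications and Prior Works

#### Size and Growth

The main theorem of [8] relates $H(\Phi^n)$ to $\mathcal D_n$ up to logarithmic factors. That paper also treats monotonicity, but for a proxy $H_n^{\mathcal S}(p)$ that is itself accurate only up to logarithmic factors. Estimates of this kind cannot determine the sign or size of an increment. For a fixed finite distribution, for example, doubling $t$ changes $\mathcal H(t)$ by a fraction of order $1/\log t$. We know of no earlier general result on the increments of profile entropy itself.

#### Distribution Estimation

An estimator is *natural* if symbols of equal multiplicity receive equal probability. Let $M_\mu$ and $\hat M_\mu$ be the true and estimated total probabilities of the symbols of multiplicity $\mu\ge0$. Orlitsky and Suresh [12] show that the KL loss of a natural estimator exceeds that of the best one, designed with knowledge of $p$, by exactly $\ell_{\rm KL}(M,\hat M)$. We call this the *excess loss*, and take it as the definition for infinite alphabets.

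Among functions $\hat M$ of the profile, the expected excess loss is minimized by $\bar M:=\mathbb E[M\mid\Phi^n]$. Put
$$
\mathcal E_n:=\mathbb E\,\ell_{\rm KL}(M,\bar M),\qquad \mathcal E(t):=\mathbb E\,\mathcal E_N .
$$
This is the excess loss that remains even when the probability multiset is known.

Known estimators achieve excess loss $\tilde{\mathcal O}(1/\sqrt n)$ [1, 12] and $\tilde{\mathcal O}(\mathcal D_n/n)$ [7]. Han, Niles-Weed, Shen and Wu [6] compete with $\bar M$ itself at rate $\tilde{\mathcal O}(n^{-2/3})$. In [8], estimation is linked to compression through the dimension, at the price of logarithmic factors. We obtain a direct link with constant one.

#### Entropy Inequalities

Expressing an entropy derivative through an estimation error follows the pattern of de Bruijn's identity and its Poisson-channel counterpart [4]. Monotonicity and concavity of the entropy of a single Bernoulli sum, such as one prevalence, are the Shepp–Olkin conjectures proved by Hillion and Johnson [9]. A profile consists of many dependent sums, some of whose means fall as $t$ grows. A continuous relative of our monotonicity theorem is the entropic Kneser–Poulsen theorem of Aishwarya and Li [2] for Gaussian mixtures.

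Our upper bound uses the cross entropy against a Poisson law, as Yu and Johnson [15] do along thinning paths. Comparisons between exchangeable and product laws are studied in [5].

## 2 New Results

All results hold for every distribution $p$, and all hidden constants are absolute. Proofs appear in the appendices and do not use the theorems of [8].

### 2.1 Monotonicity

**Theorem 1 (Monotonicity).** *For every $t>0$,*
$$
t\,\mathcal H'(t)\ \ge\ \tfrac12 D(t)+t\,\mathcal E(t).
$$
*In particular, $\mathcal H$ is strictly increasing. The functions $D$ and $W$ are nondecreasing.*

The inequality has no error term. Integrating it gives
$$
\mathcal H(t)\ \ge\ \frac12\int_0^t D(u)\,\frac{du}{u}+\int_0^t\mathcal E(u)\,du. \tag{1}
$$
Thus profile entropy accumulates the profile dimension over all earlier scales, and in addition covers all earlier unavoidable excess losses.

### 2.2 Rate of Growth

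**Theorem 2 (Growth law).** *For every $t\ge3$,*
$$
\tfrac12W(t)+t\,\mathcal E(t)-\mathcal O\big(\sqrt{W(t)}\,\log^2t\big)\ \le\ t\,\mathcal H'(t)\ \le\ W(t)+\tfrac12\log(1+t)+2 .
$$
*The constants $\frac12$ and $1$ are optimal, as is the constant $\frac12$ in Theorem 1. Specifically, there are two sequences of pairs $(p,t)$ with $t\to\infty$ and $W(t)\ge t^{1/7}$. Along one, $t\mathcal H'/W\to1$. Along the other, both $t\mathcal H'/W$ and $t\mathcal H'/D$ tend to $\frac12$.*

Once $W(t)\gg\log^4t$, an additional observation therefore adds between $(\frac12-o(1))W(t)/t$ and $(1+o(1))W(t)/t$ nats. In our examples, the lower value occurs when the symbols' frequencies are already well separated. The upper value occurs while a crowd of nearly equal probabilities is being resolved.

### 2.3 From Profile Compression to Competitive Estimation

Identify a profile code with a positive probability distribution $Q$ on profiles of all lengths, so that $\phi$ costs $\log(1/Q(\phi))$ nats. Following the use of pattern codes as predictors in [11], we turn $Q$ into an estimator.

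Draw a profile from $Q$, and delete uniformly random observations until none remain. In reverse order, this is a random path of growing profiles. Condition on the path visiting $\phi$ and continuing past it. Let $\hat M^Q_\mu(\phi)$ be the probability that its next step raises a multiplicity from $\mu$ to $\mu+1$. This estimator depends on neither $p$ nor $t$.

**Theorem 3 (Codes are estimators).** *For every $Q$ and $t>0$,*
$$
\mathbb E\sum_{n<N}\ell_{\rm KL}\big(M(X^n),\hat M^Q(\Phi^n)\big)\ \le\ \mathbb E\log\frac1{Q(\Phi^N)}-\frac12\int_0^tD(u)\,\frac{du}u .
$$

Three comments follow.

1) The usual chain-rule argument compares $\hat M^Q$ only with $\bar M$. Theorem 1 is what permits comparison with the best natural estimator, which knows the labeled distribution.

2) Encode the length $n$ with probability $1/((n+1)(n+2))$, and then list the multiplicity–prevalence pairs as in [8]. The total excess loss is at most $2\,\mathbb E[(\mathcal D_N+1)\log(N+2)]$. Any better code gives a better bound.

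3) The guarantee concerns cumulative loss, and we make no claim about computation time.

### 2.4 Extrapolation

Theorem 10 of the arXiv version of [8] asserts that
$$
H_n^{\mathcal S}(p)\le\sqrt{\frac{n\log n}{m\log m}}\;H_m^{\mathcal S}(p),\qquad n\ge m\gg1,
$$
and the paper proposes this bound for predicting the complexity of larger samples. The inequality is false, as Appendix E shows. The correct order of the ceiling is linear.

**Theorem 4 (Linear ceiling).** *For $0<u\le t$,*
$$
D(t)\le\frac e{e-1}\cdot\frac tu\,\big(D(u)+1\big).
$$
*For $p_x\propto k+x$ on $\{1,\dots,k\}$, we have $D(t)=\Theta(t/k)$ throughout $k^{3/2}\le t\le k^2$.*

### 2.5 Fixed Sample Sizes

For a fair coin, $H(\Phi^3)<H(\Phi^2)$ and $\mathbb E\mathcal D_4=\frac32<\frac74=\mathbb E\mathcal D_3$. So exact monotonicity fails for fixed sample sizes. The effect on entropy is nevertheless small.

**Theorem 5 (Fixed sample sizes).** *For $n\ge3$,*
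$$
|H(\Phi^n)-\mathcal H(n)|=\mathcal O\big(\sqrt{D(n)}\,\log^2n\big).
$$
*Consequently, for $3\le m\le n$,*
$$
H(\Phi^n)-H(\Phi^m)=\int_m^n\mathcal H'(t)\,dt\pm\mathcal O\big(\sqrt{D(n)}\,\log^2n\big),
$$
*where the integrand obeys Theorems 1 and 2. For an absolute constant $C$, we have $H(\Phi^n)>H(\Phi^m)$ whenever $1-m/n\ge C\log^2n/\sqrt{D(n)}$.*

## 3 Extension and Conclusion

### 3.1 Multi-Dimensional Profiles

Draw independent samples of sizes $\mathrm{Poi}(t_1),\dots,\mathrm{Poi}(t_d)$ from $d$ distributions on $\mathcal X$. The dimension of their joint profile is the number of distinct nonzero multiplicity vectors.

**Theorem 6.** *The expected dimension of the joint profile is nondecreasing in each $t_i$.*

### 3.2 Concluding Remarks

Profile dimension was introduced to describe the size of profile entropy. With Stirling weights, it describes the derivative of profile entropy in logarithmic time, within an optimal factor of two. That derivative also dominates the unavoidable excess loss of estimation.

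We have not determined whether $H(\Phi^n)\ge H(\Phi^m)-\mathcal O(1)$ for all $m\le n$, or whether the entropy of a multi-dimensional profile is monotone.

---

**Organization of the appendices.** Appendix A derives a formula for $t\mathcal H'(t)$. Appendices B and C bound it, and Appendices D–F prove the remaining theorems.

## A The Derivative of Profile Entropy

### A.1 Notation and Preliminaries

For each $n$, the quantities $H(\Phi^n)$, $\mathbb E\mathcal D_n$, $\mathbb E\mathcal W_n$ and $\mathcal E_n=\mathbb EH(\bar M)-\mathbb EH(M)$ are at most $n$, and are continuous in $p$ under the $\ell_1$ distance. Their Poisson averages, and the $t$-derivatives of those averages, are therefore continuous in $p$. So we may assume that $\mathcal X$ is finite and every $p_x$ is positive.

Put $\theta_x:=tp_x$. The multiplicities are independent with laws $P_x(\mu):=e^{-\theta_x}\theta_x^\mu/\mu!$, and
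$$
\theta_xP_x(\mu)=(\mu+1)P_x(\mu+1). \tag{2}
$$
Let $A_\mu$ be the set of symbols of multiplicity $\mu\ge0$, and define
$$
P(\mu):=(P_x(\mu))_x,\qquad \lambda_\mu:=\sum_xP_x(\mu),\qquad T_\mu:=\mu\varphi_\mu,\qquad Y_\mu:=tM_\mu,\qquad \bar Y_\mu:=t\bar M_\mu .
$$
By (2), $\mathbb EY_\mu=\mathbb ET_{\mu+1}$.

For $q\in[0,1]^{\mathcal X}$, the expectation $\mathbb E_q$ refers to a random set $A$ that contains each $x$ independently with probability $q_x$. Write $Z:=|A|$ and $a(A):=\sum_{x\in A}a_x$. The set $A_\mu$ has this law with $q=P(\mu)$, and $Y_\mu=\theta(A_\mu)$.

Let $\psi(y):=y\log y$. With $\rho:=1-e^{-\sigma}$,
$$
\psi(y)=\int_0^\infty\big(e^{-\sigma y}-1+\rho y\big)\frac{d\sigma}{\sigma^2}, \tag{3}
$$
$$
s(z)=\int_0^\infty\big(1-e^{-\sigma z}\big)\Big(1-\frac\sigma{e^\sigma-1}\Big)\frac{d\sigma}{\sigma^2}. \tag{4}
$$
Both sides of (3) vanish at $0$ and $1$ and have second derivative $1/y$. The identity extends analytically to $\operatorname{Re}y>0$. Identity (4) is a form of Binet's formula. Both sides vanish at $0$, and their increment from $z$ to $z+1$ is
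$$
\int_0^1\frac{\tau\,d\tau}{z+\tau}=1-z\log(1+1/z).
$$
Finally, Jensen's inequality and $\log y\le y-1$ give, for any $Y\ge0$ with positive mean,
$$
0\le\mathbb E\psi(Y)-\psi(\mathbb EY)\le\operatorname{Var}(Y)/\mathbb EY. \tag{5}
$$

### A.2 The Increment Identity

**Lemma 1.** *Let $B:=\sum_{\mu\ge0}\beta_\mu$, where $\beta_\mu:=\mathbb E\psi(T_{\mu+1})-\mathbb E\psi(Y_\mu)$. Then*
$$
t\mathcal H'(t)=t\mathcal E(t)+B=\sum_{\mu\ge0}\big(\mathbb E\psi(T_{\mu+1})-\mathbb E\psi(\bar Y_\mu)\big).
$$

*Proof.* Let $J$ be the multiplicity of $X_{n+1}$ in $X^n$. The pairs $(\Phi^n,J)$ and $(\Phi^{n+1},J)$ determine each other, so
$$
H(\Phi^{n+1})-H(\Phi^n)=H(J\mid\Phi^n)-H(J\mid\Phi^{n+1}).
$$
Given $\Phi^n$, the law of $J$ is $\bar M$. Given $\Phi^{n+1}$, exchangeability shows that $J+1=\mu$ with probability $T_\mu(X^{n+1})/(n+1)$.

The profile determines its length, so $\mathcal H(t)=H(N)+\sum_n\Pr(N=n)H(\Phi^n)$. Use the identities
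$$
\tfrac d{dt}\mathbb Ef(N)=\mathbb E[f(N+1)-f(N)],\qquad t\,\mathbb Ef(N+1)=\mathbb E[Nf(N)].
$$
The contributions of $H(N)$, $H(J\mid\Phi^n)$ and $H(J\mid\Phi^{n+1})$ are then the three brackets in
$$
t\mathcal H'(t)=\big[\mathbb E\psi(N)-\psi(t)\big]+\Big[\psi(t)-\sum_\mu\mathbb E\psi(\bar Y_\mu)\Big]-\Big[\mathbb E\psi(N)-\sum_\mu\mathbb E\psi(T_\mu)\Big].
$$
It remains to note that $t\mathcal E(t)=\sum_\mu(\mathbb E\psi(Y_\mu)-\mathbb E\psi(\bar Y_\mu))$. ∎

The terms $\beta_\mu$ have both signs and can be much larger than their average. The lower bounds below must account for this cancellation.

## B Monotonicity

### B.1 Concavity in the Reciprocals

Share each nonempty set equally among its members:
$$
F(q):=\Pr\nolimits_q(A\ne\emptyset)=\sum_xq_xg_x(q),\qquad 
g_x(q):=\mathbb E_q\Big[\frac1Z\,\Big|\,x\in A\Big]=\int_0^1\prod_{y\ne x}(1-uq_y)\,du .
$$
This is Owen's integral form of the Shapley value [13].

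**Lemma 2.** *The function $g_x$ is nondecreasing and jointly concave in $(1/q_y)_y\in[1,\infty)^{\mathcal X}$. Hence, for $q,w\in(0,1]^{\mathcal X}$,*
$$
g_x(q)\le g_x(w)+\sum_{y\ne x}k_{xy}(w)\,w_y\Big(\frac{w_y}{q_y}-1\Big), \tag{6}
$$
*where $k_{xy}(w):=\int_0^1u\prod_{y'\ne x,y}(1-uw_{y'})\,du$ is nonnegative and symmetric in $x,y$.*

*Proof.* Monotonicity is clear. A line in the reciprocal coordinates has the form $q_y(\varepsilon)=q_y/(1+\varepsilon\delta_y)$. At $\varepsilon=0$, the second derivative of $g_x$ along it is
$$
\sum_{y\ne y'}q_yq_{y'}\delta_y\delta_{y'}\,\partial_y\partial_{y'}g_x+2\sum_yq_y\delta_y^2\,\partial_yg_x .
$$
The mixed partial derivatives are nonnegative, so we may bound $\delta_y\delta_{y'}$ by $(\delta_y^2+\delta_{y'}^2)/2$. With $R_y(u):=\prod_{y'\ne x,y}(1-uq_{y'})$, the second derivative is at most
$$
\sum_{y\ne x}q_y\delta_y^2\int_0^1\big(-u^2R_y'(u)-2uR_y(u)\big)\,du=-\sum_{y\ne x}q_y\delta_y^2R_y(1)\le0 .
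$$
Inequality (6) is the tangent-plane bound at $w$. ∎

### B.2 Monotonicity of the Dimension

Fix $\eta\in(0,1)$. Let $\tilde P_x$ be the $\mathrm{Poi}(\eta\theta_x)$ law, and let $\pi(\cdot\mid j)$ be the $\mathrm{bin}(j,\eta)$ law. Poisson splitting gives
$$
P_y(j)\,\pi(i\mid j)=\tilde P_y(i)\Pr\big(\mathrm{Poi}((1-\eta)\theta_y)=j-i\big).
$$
Therefore $\sum_i\pi(i\mid j)/\tilde P_y(i)\le1/P_y(j)$ for every $y$. By Lemma 2 and Jensen's inequality,
$$
\sum_i\pi(i\mid j)\,g_x(\tilde P(i))\le g_x(P(j)).
$$
Multiply by $P_x(j)$, sum over $x$ and $j\ne0$, and drop the terms with $i=0$. The result is
$$
D(\eta t)=\sum_{i\ne0}F(\tilde P(i))\le\sum_{j\ne0}F(P(j))=D(t).
$$

The argument applies to any subset of the symbols. By (4), $W$ is a nonnegative mixture of expected dimensions of random subsets, in which each symbol is kept with probability $\rho$. Hence $W$ is nondecreasing too.

The argument is also unchanged when $i,j$ are vectors and one coordinate is thinned. Zero probabilities are covered by continuity. This proves Theorem 6. ∎

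### B.3 A Marking Inequality

The next lemma is the main step. On average, a fresh sample meets at least as many of the classes $A_\mu$ as a subsample of the same expected size.

**Lemma 3.** *For every $\rho\in(0,1]$, with $\bar\rho:=1-\rho$ and $0^0:=1$,*
$$
\sum_{\mu\ge0}\mathbb E\big[1-e^{-\rho Y_\mu}\big]\ \ge\ \sum_{\mu\ge1}\mathbb E\big[1-\bar\rho^{\,T_\mu}\big].
$$

*Proof.* Each side is the expected number of distinct multiplicities among marked symbols. On the left, $x$ is marked with probability $1-e^{-\rho\theta_x}$, independently of the sample. On the right, each observation is marked with probability $\rho$, and a symbol is marked if one of its observations is.

The marked set has the same law in both experiments. Given that set, the multiplicities of its members are independent. Their laws are $P_x$ on the left, and on the right
$$
P^*_x(\mu):=P_x(\mu)\,\frac{1-\bar\rho^{\,\mu}}{1-e^{-\rho\theta_x}},\qquad\mu\ge1.
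$$
Restricting all vectors to the marked set, it suffices to prove
$$
\sum_{\mu\ge1}F(P^*(\mu))\le\sum_{\mu\ge0}F(P(\mu)). \tag{7}
$$

**A coupling.** Let $V_x$ have density proportional to $e^{-\theta_xv}$ on $[0,\rho]$, and put $b_x(\mu):=\mathbb E(\bar\rho+V_x)^\mu\in[0,1]$. Then $b_x(0)=1$, and $b_x(\mu)$ is nonincreasing in $\theta_x$. Integrating the derivative of $(\bar\rho+v)^{\mu+1}e^{-\theta_xv}$ over $[0,\rho]$ gives
$$
\frac{\mu+1}{\theta_x}b_x(\mu)-b_x(\mu+1)=\frac{e^{-\rho\theta_x}-\bar\rho^{\,\mu+1}}{1-e^{-\rho\theta_x}}.
$$
By (2), this is equivalent to
$$
P^*_x(\mu+1)=b_x(\mu)P_x(\mu)+\big(1-b_x(\mu+1)\big)P_x(\mu+1). \tag{8}
$$
The left side of (7) therefore equals
$$
\sum_{\mu\ge0}\sum_xP_x(\mu)\Big[b_x(\mu)\,g_x(P^*(\mu+1))+\big(1-b_x(\mu)\big)g_x(P^*(\mu))\Big],
$$
where the second term in the bracket is absent for $\mu=0$.

**Reduction to pairs.** Fix $\mu$, and write $b_x=b_x(\mu)$ and $w=P(\mu)$. By (6), the sum over $x$ is at most
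$$
F(w)+\sum_{x\ne y}k_{xy}(w)\,w_xw_y\big[b_x\alpha_y+(1-b_x)\alpha'_y-1\big], \tag{9}
$$
where
$$
\alpha_y:=\frac{P_y(\mu)}{P^*_y(\mu+1)}=\frac{\mu+1}{1-\bar\rho^{\,\mu+1}}\cdot\frac{1-e^{-\rho\theta_y}}{\theta_y},\qquad 
\alpha'_y:=\frac{P_y(\mu)}{P^*_y(\mu)}=\frac{1-e^{-\rho\theta_y}}{1-\bar\rho^{\,\mu}} .
$$
For $\mu=0$, set $\alpha'_y:=0$.

Both $b$ and $\alpha$ are nonincreasing in $\theta$, while both $1-b$ and $\alpha'$ are nondecreasing. By the rearrangement inequality, the brackets in (9) for $(x,y)$ and $(y,x)$ sum to at most those for $(x,x)$ and $(y,y)$. Since the weights in (9) are symmetric and nonnegative, it remains to show that
$$
b_x\alpha_x+(1-b_x)\alpha'_x\le1.
$$

**A single symbol.** Direct substitution gives
$$
b_x\alpha_x=\gamma(\mu):=\frac{\int_0^\rho e^{-\theta_xv}(\bar\rho+v)^\mu\,dv}{\int_0^\rho(\bar\rho+v)^\mu\,dv}\le1,
$$
which settles $\mu=0$. For $\mu\ge1$, identity (8) gives $(1-b_x)\alpha'_x=1-\gamma(\mu-1)$. Now $\gamma(\mu)$ averages a decreasing function of $v$, and raising $\mu$ multiplies the weights by an increasing function of $v$. Chebyshev's association inequality yields $\gamma(\mu)\le\gamma(\mu-1)$, as required.

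Thus (9) is at most $F(P(\mu))$, and (7) follows. ∎

### B.4 Proof of Theorem 1

Given $Y_\mu$, let $\tilde Y_\mu\sim\mathrm{Poi}(Y_\mu)$. Then $\mathbb Ee^{-\sigma\tilde Y_\mu}=\mathbb Ee^{-\rho Y_\mu}$ for $\rho=1-e^{-\sigma}$, and $\sum_\mu\mathbb E\tilde Y_\mu=\sum_\mu\mathbb ET_\mu=t$. The integrand in (3) is nonnegative for integer $y$, so Tonelli's theorem and Lemma 3 give
$$
\sum_\mu\mathbb E\psi(T_\mu)\ge\sum_\mu\mathbb E\psi(\tilde Y_\mu). \tag{10}
$$

For $K\sim\mathrm{Poi}(y)$, we have $\mathbb E\psi(K)-\psi(y)=y\chi(y)$, where $\chi(y):=\mathbb E\log(K+1)-\log y$. By (5), $\chi\ge0$. The trapezoid bound $\log(1+\frac1j)\le\frac1j-\frac1{2j(j+1)}$ gives
$$
\chi'(y)=\mathbb E\log\frac{K+2}{K+1}-\frac1y
\le-\frac{e^{-y}}y-\frac{1-e^{-y}-ye^{-y}}{2y^2}
\le\frac d{dy}\,\frac{1-e^{-y}}{2y}.
$$
So $\chi(y)-(1-e^{-y})/(2y)$ is nonincreasing and has a nonnegative limit. Hence $y\chi(y)\ge\frac12(1-e^{-y})$.

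Combining this with (10), and applying Lemma 3 with $\rho=1$,
$$
B\ge\frac12\sum_{\mu\ge0}\mathbb E\big[1-e^{-Y_\mu}\big]\ge\frac12D(t).
$$
Lemma 1 and Section B.2 complete the proof. Inequality (1) follows because $\mathcal H(0+)=0$. ∎

## C Rate of Growth

Write $G(q):=\mathbb E_qs(Z)$ and $G_\mu:=G(P(\mu))$. Then $W(t)=\sum_{\mu\ge1}G_\mu$, and for $\mu\ge1$,
$$
G_\mu\le\min\big\{\lambda_\mu,\ 1+\tfrac12\log(1+t)\big\}.
$$
The function $G$ is nondecreasing in $q$. We prove Theorem 2 in three parts.

### C.1 The Upper Bound

Let $|q|:=\sum_xq_x$. The cross entropy of $Z$ against the Poisson law with the same mean is
$$
h(q):=\mathbb E_q\log Z!-\psi(|q|)+|q| .
$$

**Lemma 4.** *The function $h$ is concave on $(0,1)^{\mathcal X}$.*

*Proof.* Frullani's integral gives
$$
\log\frac{z+2}{z+1}=\int_0^1(1-u)^z\omega(u)\,du,\qquad\omega(u):=\frac u{-\log(1-u)} .
$$
The weight $\omega(u)=\int_0^1(1-u)^\tau d\tau$ decreases from $1$ to $0$. For a direction $\delta$, define
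$$
R:=\prod_x(1-uq_x),\quad \Lambda:=\sum_x\frac{q_x}{1-uq_x},\quad L_1:=\sum_x\frac{\delta_x}{1-uq_x},\quad L_2:=\sum_x\frac{\delta_x^2}{(1-uq_x)^2},
$$
and let $\Psi(u):=RL_1^2/\Lambda\ge0$.

The function $\mathbb E_q\log Z!$ is multilinear. Its mixed partial derivative in $x,y$ is $\mathbb E_q\log\frac{Z'+2}{Z'+1}$, where $Z'=|A\setminus\{x,y\}|$. Hence
$$
\delta^{\mathsf T}\nabla^2h(q)\,\delta=\int_0^1\omega R\,(L_1^2-L_2)\,du-\Psi(0).
$$
Using $R'=-R\Lambda$, differentiation in $u$ shows that
$$
-\Psi'-R(L_1^2-L_2)=R\sum_x\frac{(\delta_x-q_xL_1/\Lambda)^2}{(1-uq_x)^2}\ge0 .
$$
The integral is therefore at most $-\int_0^1\omega\Psi'=\Psi(0)+\int_0^1\omega'\Psi\le\Psi(0)$. ∎

Let $m_\mu:=(\mu+1)\lambda_{\mu+1}/\lambda_\mu$. This is Robbins's formula [14] for the mean of $\theta_x$ under the weights $P_x(\mu)$. Put $U_0:=\lambda_1$, and $U_\mu:=m_\mu\varphi_\mu$ for $\mu\ge1$. Each $U_\mu$ is a function of the profile, and $\mathbb EU_\mu=\mathbb EY_\mu$.

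With $d(y,u):=y\log(y/u)-y+u\ge0$, Lemma 1 gives
$$
t\mathcal H'(t)+\sum_{\mu\ge0}\mathbb E\,d(\bar Y_\mu,U_\mu)=\sum_{\mu\ge0}\big(\mathbb E\psi(T_{\mu+1})-\mathbb E[Y_\mu\log U_\mu]\big).
$$
By (5), the term $\mu=0$ on the right is at most $1$.

For $\mu\ge1$, let $q=P(\mu)$ and $r=P(\mu+1)$. Since $\partial_xh(q)=\mathbb E_q[\log Z\mid x\in A]-\log|q|$, identity (2) turns the $\mu$-th term into
$$
(\mu+1)\,r\cdot\big(\nabla h(r)-\nabla h(q)\big).
$$
The same gradient formula shows that $h(q)-q\cdot\nabla h(q)=G(q)$. By Lemma 4,
$$
G(r)+r\cdot\nabla h(r)=h(r)\le h(q)+(r-q)\cdot\nabla h(q)=G(q)+r\cdot\nabla h(q).
$$
So the $\mu$-th term is at most $(\mu+1)(G_\mu-G_{\mu+1})$. These bounds sum over $\mu\ge1$ to $W(t)+G_1$. We have proved
$$
t\mathcal H'(t)+\sum_{\mu\ge0}\mathbb E\,d(\bar Y_\mu,U_\mu)\le W(t)+\tfrac12\log(1+t)+2, \tag{11}
$$
which contains the upper bound. ∎

### C.2 The Lower Bound

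For a weight vector $b$, let $\Gamma_b(q):=\mathbb E_q[b(A)s(Z)/Z]$, where the empty set contributes zero. This is linear in $b$, and $\Gamma_1=G$.

**Lemma 5.** *Let $q,r\in[0,1]^{\mathcal X}$ satisfy $r_x=a_xq_x$ with $|a_x-1|\le\varepsilon\le\frac14$. For $b=(1+a)/2$,*
$$
\mathbb E_r\psi(Z)-\mathbb E_q\psi(a(A))+\Gamma_b(r)-\Gamma_b(q)\ \ge\ -\mathcal O\big(\varepsilon^3G(q)\big).
$$

*Proof.* Write $a=1+\zeta\delta$ with real $|\delta_x|\le1$, and let $f(\zeta)$ denote the left side. Expectations under $r$ are polynomials in $\zeta$, so $f$ is analytic for $|\zeta|<1$. Since $\psi(z)+s(z)=\log z!+z$,
$$
f(\zeta)=\mathbb E_r[\log Z!+Z]-G(q)-\mathbb E_q\psi\big(Z+\zeta\delta(A)\big)+\frac\zeta2\big(\Gamma_\delta(r)-\Gamma_\delta(q)\big).
$$

**Low-order terms.** For a set function $v$, let $\nabla_xv(A):=v(A)-v(A\setminus\{x\})$. By multilinearity,
$$
\mathbb E_rv=\mathbb E_q\Big[v+\zeta\sum_{x\in A}\delta_x\nabla_xv+\frac{\zeta^2}2\sum_{x\ne y\in A}\delta_x\delta_y\nabla_x\nabla_yv+\cdots\Big].
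$$
This gives $f(0)=f'(0)=0$. It also expresses $f''(0)$ as an expectation over $A$, to which sets with $Z\le1$ contribute zero. With $d_1:=\delta(A)$ and $d_2:=\sum_{x\in A}\delta_x^2$, a set with $Z\ge2$ contributes
$$
(d_1^2-d_2)\Big(\log\frac Z{Z-1}-\frac{s(Z-1)}{Z-1}\Big)+d_1^2\,\frac{s(Z)-1}Z
=\frac{s(Z)-1}{Z-1}\Big(d_2-\frac{d_1^2}Z\Big)\ge0 .
$$
The equality uses $s(Z)-1=s(Z-1)-(Z-1)\log\frac Z{Z-1}$. Hence $f''(0)\ge0$.

**Remainder.** Let $\zeta$ be complex with $|\zeta|\le\frac12$. For $u\in[0,1]$ and $\rho=1-e^{-\sigma}$,
$$
|1-ur_y|\le1-uq_y/2,\qquad|1-q_y+q_ye^{-\sigma a_y}|\le1-\rho q_y/2 .
$$
By (4) and $(1-e^{-\sigma z})/z=\int_0^\rho(1-u)^{z-1}du$, there is a weight $\nu\ge0$ with $s(z)/z=\int_0^1(1-u)^{z-1}\nu(u)\,du$ for $z\ge1$. Consequently,
$$
|\Gamma_b(r)|=\Big|\sum_xb_xr_x\int_0^1\prod_{y\ne x}(1-ur_y)\,\nu(u)\,du\Big|\le4G(q/2)\le4G(q).
$$
Also $|\Gamma_b(q)|\le2G(q)$.

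Next, (3) and $\mathbb E_rZ=\mathbb E_qa(A)$ give
$$
\mathbb E_r\psi(Z)-\mathbb E_q\psi(a(A))=\int_0^\infty\Big[\prod_x(1-\rho r_x)-\prod_x(1-q_x+q_xe^{-\sigma a_x})\Big]\frac{d\sigma}{\sigma^2}.
$$
The two factors indexed by $x$ differ by $\mathcal O(q_x\min\{\sigma^2,1\})$. Replacing factors one at a time bounds the modulus of the integral by
$$
\mathcal O(|q|)\int_0^\infty\min\{1,\sigma^{-2}\}\,e^{-\rho|q|/2}\,d\sigma=\mathcal O(\min\{1,|q|\}).
$$
This is $\mathcal O(G(q))$, because $G(q)\ge F(q)\ge1-e^{-|q|}$.

Thus $|f|=\mathcal O(G(q))$ on the disc $|\zeta|\le\frac12$. By Cauchy's estimates, the terms of degree at least three in $f(\varepsilon)$ total $\mathcal O(\varepsilon^3G(q))$. ∎

We now bound $B$. By Theorem 1 and $1-e^{-t}\le W(t)\le t$, we may assume that $t$ exceeds a large constant. For a large absolute constant $C$, set
$$
\mu_0:=\lceil16C\log t\rceil,\qquad\mu_1:=\lceil2t\rceil,\qquad\varepsilon_\mu:=\sqrt{\frac{C\log t}{\mu+1}} .
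$$
We use the Chernoff bound $P_x(j)\le\exp(-(\sqrt{\theta_x}-\sqrt j)^2)$.

**Middle multiplicities.** For $\mu_0\le\mu<\mu_1$, let $c_x:=(\theta_x+\mu+1)/2$ and
$$
R_\mu:=\beta_\mu+\Gamma_c(P(\mu+1))-\Gamma_c(P(\mu)).
$$
Call $x$ *remote* if $|\theta_x/(\mu+1)-1|>\varepsilon_\mu$. For a remote $x$ and $j\in\{\mu,\mu+1\}$,
$$
P_x(j)\le\theta_xP_x(j-1)\le\theta_xt^{-12}.
$$
So $A_\mu\cup A_{\mu+1}$ contains a remote symbol with probability at most $t^{-10}$.

With or without the remote symbols, $R_\mu$ is the mean of a function of $(A_\mu,A_{\mu+1})$ of size $\mathcal O((t+N)^2)$. By Cauchy–Schwarz, deleting them changes $R_\mu$ by $\mathcal O(t^{-3})$. After deletion, $R_\mu$ is $\mu+1$ times the expression in Lemma 5 with $a=\theta/(\mu+1)$, since the terms containing $\log(\mu+1)$ cancel by (2). Therefore
$$
R_\mu\ge-\mathcal O\big(G_\mu\,\mu^{-1/2}\log^{3/2}t+t^{-3}\big).
$$
Splitting the sum at $\mu=W/\log t$ and using $G_\mu=\mathcal O(\log t)$ gives $\sum_{\mu\ge1} G_\mu\mu^{-1/2}=\mathcal O(\sqrt{W\log t})$. Hence $\sum R_\mu\ge-\mathcal O(\sqrt W\log^2t)$.

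Put $\Xi_\mu:=\Gamma_{(\theta+\mu+1)/2}(P(\mu))\ge0$. Then
$$
R_\mu=\beta_\mu+\Xi_{\mu+1}-\Xi_\mu-\tfrac12G_{\mu+1},
$$
and telescoping yields
$$
\sum_{\mu_0\le\mu<\mu_1}\beta_\mu\ \ge\ \frac12\sum_{\mu_0<\mu\le\mu_1}G_\mu-\Xi_{\mu_1}-\mathcal O\big(\sqrt W\log^2t\big).
$$

**Small multiplicities.** For $\mu<\mu_0$, delete the symbols with $\theta_x>4\mu_0$. There are at most $t$ of them, and each has $P_x(j)\le t^{-12}$ for $j\le\mu_0$. The change in $\beta_\mu$ is again $\mathcal O(t^{-3})$. After deletion, (5) gives
$$
\beta_\mu\ge-\operatorname{Var}(Y_\mu)/\mathbb EY_\mu\ge-4\mu_0,
$$
and $\beta_\mu=0$ if no symbol remains. These terms total at least $-\mathcal O(\log^2t)$. Also $\sum_{1\le\mu\le\mu_0}G_\mu=\mathcal O(\log^2t)$.

**Large multiplicities.** A multiplicity of at least $\mu_1$ requires $N\ge2t$, which has probability $e^{-\Omega(t)}$. Thus $\Xi_{\mu_1}$, $\sum_{\mu>\mu_1}G_\mu$ and $\sum_{\mu\ge\mu_1}\mathbb EY_\mu$ are exponentially small in $t$. Since $Y_\mu\le t$, we have $\beta_\mu\ge-(\log t)\,\mathbb EY_\mu$.

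Together, the three ranges give $B\ge\frac12W-\mathcal O(\sqrt W\log^2t)$. Lemma 1 completes the lower bound. ∎

### C.3 Optimality of the Constants

Take $p_x\propto k^2+x$ on $\{1,\dots,k\}$, with $k\to\infty$. Parametrize the sample size by $\theta_x=(k^2+x)\tau$, so that $t\sim k^3\tau$. Always $D\le W\le k$. Put
$$
\tau_1=1,\qquad\tau_2=k^2\log^2k,\qquad\tau_3=k\tau_2 .
$$
A nonnegative integer variable of mean $m$ has entropy at most $1+\log(1+m)$. So, for $\tau\le\tau_3$, an exceptional event of probability $\epsilon\le k^{-10}$ contributes at most $\log2+\epsilon k(1+\log(1+t/\epsilon))=\mathcal O(1)$ to the entropies below.

At $\tau_1$, outside such an event, all multiplicities lie in a fixed interval of length $\mathcal O(k\log k)$. Counting multisets of size $k$ in that interval gives $\mathcal H=\mathcal O(k\log\log k)$.

For $\tau\in[\tau_2,\tau_3]$, outside such an event, the multiplicities are positive and strictly increasing in $x$. The profile then determines the labeled histogram. Hence $D$ and $W$ both equal $k-o(1)$, and
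$$
\mathcal H=\sum_xH(\mathrm{Poi}(\theta_x))-\mathcal O(1)=\frac k2\log(k^2\tau)+\mathcal O(k).
$$

The average of $t\mathcal H'$ with respect to $d\log t$ is therefore $(1+o(1))k$ on $[\tau_1,\tau_2]$, and $(\frac12+o(1))k$ on $[\tau_2,\tau_3]$. In each interval, choose a point attaining the average. At the first point, (11) forces $W=(1-o(1))k$. At both points, $W\ge t^{1/7}$ for large $k$. This completes Theorem 2. ∎

## D From Compression to Estimation

*Proof of Theorem 3.* By exchangeability, the true path $(\Phi^0,\dots,\Phi^N)$, read backward from its endpoint, follows the deletion chain of Section 2.3. This is the consistency property of Kingman's partition structures [10].

The true path and the path generated from $Q$ thus have the same conditional law given the endpoint. Their KL divergence equals that of the endpoints,
$$
\mathbb E\log\frac1{Q(\Phi^N)}-\mathcal H(t).
$$
Both paths are also Markov in the forward direction. Apply the chain rule to the forward steps, and discard the nonnegative terms for the decisions to stop or continue. This gives
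$$
\sum_{n\ge0}\Pr(N>n)\,\mathbb E\,\ell_{\rm KL}\big(\bar M(\Phi^n),\hat M^Q(\Phi^n)\big)\le\mathbb E\log\frac1{Q(\Phi^N)}-\mathcal H(t).
$$
At each sample size $n$,
$$
\mathbb E\,\ell_{\rm KL}(M,\hat M^Q)=\mathcal E_n+\mathbb E\,\ell_{\rm KL}(\bar M,\hat M^Q).
$$
Since $\Pr(N>n)=\int_0^t\Pr(\mathrm{Poi}(u)=n)\,du$, we have $\sum_n\Pr(N>n)\mathcal E_n=\int_0^t\mathcal E(u)\,du$. Adding the two contributions and applying (1) proves the theorem. ∎

## E Extrapolation

*Proof of Theorem 4.* Condition on the sample at time $t$, and choose one symbol for each distinct positive multiplicity. Keep each observation with probability $\eta=u/t$. The expected number $e_i$ of chosen symbols with new multiplicity $i\ge0$ satisfies
$$
e_i\le\sum_{j\ge i}\binom ji\eta^i(1-\eta)^{j-i}=\frac1\eta .
$$
So multiplicity $i$ occurs with probability at least $1-e^{-e_i}\ge(1-e^{-1})\eta e_i$. Summing over $i\ge0$ and averaging gives $D(u)+1\ge(1-e^{-1})\eta D(t)$.

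Now let $p_x\propto k+x$. Each probability is at most $2/k$, and consecutive ones differ by at least $1/(2k^2)$. For $t\ge k^{3/2}$, the expected number of multiplicities above $4t/k$ is $o(1)$. Hence $D(t)=\mathcal O(t/k)$.

The function $\theta\mapsto e^{-\theta}\theta^\mu/\mu!$ is unimodal, is at most one, and integrates to one. For $t\le k^2$, this gives $\lambda_\mu\le1+2k^2/t\le3k^2/t$. Therefore
$$
D(t)\ge\sum_{\mu\ge1}(1-e^{-\lambda_\mu})\ge\frac t{6k^2}\sum_{\mu\ge1}\lambda_\mu=\Omega(t/k).\qquad∎
$$

**The square-root bound fails.** The proxy in [8] is $H_n^{\mathcal S}(p)=\sum_j\min\{p_{I_j},j\log n\}$, where $p_{I_j}$ counts the probabilities in $\frac{\log n}n\big((j-1)^2,j^2\big]$. Use the distribution just considered.

At $m=\lceil k^{3/2}\rceil$, only indices $j\le1+\sqrt{2m/(k\log m)}$ contribute, so $H_m^{\mathcal S}(p)=\mathcal O(\sqrt k)$. At $n=k^2$, the spacing of the probabilities gives $p_{I_j}\le5j\log n$, so $H_n^{\mathcal S}(p)\ge k/5$. The ratio is $\Omega(k^{1/2})$, whereas the bound quoted in Section 2.4 would make it $\mathcal O(k^{1/4})$.

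## F Fixed Sample Sizes

We prove Theorem 5. Set $t=n$, and let $\Pi$ be the law of a profile with independent prevalences $\varphi_\mu\sim\mathrm{Poi}(\lambda_\mu)$, $\mu\ge1$. Write $f:=-\log\Pi$, and let $K_j$ be the KL divergence of the law of $\Phi^j$ from $\Pi$. Then $H(\Phi^j)=\mathbb Ef(\Phi^j)-K_j$, so
$$
H(\Phi^n)-\mathcal H(n)=\big(\mathbb Ef(\Phi^n)-\mathbb Ef(\Phi^N)\big)-\big(K_n-\mathbb EK_N\big)-H(N). \tag{12}
$$
We use $H(N)=\mathcal O(\log n)$, $\Pr(N=n)\ge1/(3\sqrt n)$ and $D(n)\ge\frac12$.

### F.1 The Divergence Term

Suppose $\phi$ has length $j$, and $\phi'$ arises from it by raising a multiplicity from $\mu$ to $\mu+1$. The proof of Lemma 1 and the definition of $\Pi$ give
$$
\Pr(\Phi^j=\phi)\,\bar M_\mu(\phi)=\Pr(\Phi^{j+1}=\phi')\,\frac{T_{\mu+1}(\phi')}{j+1},
\qquad
\Pi(\phi)\,U_\mu(\phi)=\Pi(\phi')\,T_{\mu+1}(\phi').
$$
Divide these identities, take logarithms, and average over the true transition:
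$$
K_{j+1}-K_j=\log\frac{j+1}n+\frac1n\,\mathbb E\Big[\sum_\mu d(\bar Y_\mu,U_\mu)+n-\sum_\mu U_\mu\ \Big|\ N=j\Big].
$$

By (11) and Theorem 1,
$$
\sum_\mu\mathbb E\,d(\bar Y_\mu,U_\mu)\le W(n)+\mathcal O(\log n)=\mathcal O(\sqrt n\log n),
$$
where the last step uses $\mathcal D_j\le\sqrt{2j}$.

Next, let $\mu_x$ be the multiplicity of $x$. The variable $\sum_\mu U_\mu=\lambda_1+\sum_xm_{\mu_x}\mathbb 1_{\mu_x\ge1}$ has mean $n$. By independence, its variance is at most
$$
\sum_x\mathbb E\big(m_{\mu_x}\mathbb 1_{\mu_x\ge1}-\theta_x\big)^2\le\sum_x\mathbb E(\mu_x-\theta_x)^2=n,
$$
since $m_\mu$ minimizes $\sum_xP_x(\mu)(m-\theta_x)^2$ over $m$. Together with $\mathbb E|\log((N+1)/n)|=\mathcal O(n^{-1/2})$, these estimates yield
$$
\mathbb E|K_{N+1}-K_N|=\mathcal O(n^{-1/2}\log n).
$$

Finally,
$$
\mathbb EK_N-K_n=\sum_{j\ge n}\Pr(N>j)(K_{j+1}-K_j)-\sum_{j<n}\Pr(N\le j)(K_{j+1}-K_j).
$$
By log-concavity of the Poisson law, each tail probability here is at most $\Pr(N=j)/\Pr(N=n)$. Hence $|K_n-\mathbb EK_N|=\mathcal O(\log n)$.

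### F.2 The Cross-Entropy Term

Let $\pi_\mu$ be the $\mathrm{Poi}(\lambda_\mu)$ mass function, and let $\xi_\mu(z):=\log(\max\pi_\mu/\pi_\mu(z))$. Up to a constant, $f=\sum_\mu\xi_\mu(\varphi_\mu)$. Each $\xi_\mu$ is convex with minimum zero. So $\xi_\mu=\xi_\mu^++\xi_\mu^-$, where both parts are nonnegative, $\xi_\mu^+$ is nondecreasing, and $\xi_\mu^-$ is nonincreasing.

Set $\gamma:=1/(8\sqrt{D(n)}\log n)$ and
$$
v_\mu:=\mathbb E\big[\xi_\mu(\varphi_\mu)^2e^{\gamma\xi_\mu(\varphi_\mu)}\big].
$$
A Bernoulli variable is dominated in the convex order by the Poisson variable with the same mean, and this order is preserved by independent sums. We may therefore bound $v_\mu$ as if $\varphi_\mu\sim\pi_\mu$.

- If $\lambda_\mu\ge1$, then $v_\mu=\mathcal O\big(\sqrt{\max\pi_\mu}\sum_z\sqrt{\pi_\mu(z)}\big)=\mathcal O(1)$.
- If $\lambda_\mu<1$, then $e^{-\xi_\mu(z)}=\lambda_\mu^z/z!$, so $v_\mu=\mathcal O(\lambda_\mu^{1-\gamma}\log^2(e/\lambda_\mu))$. This is $\mathcal O(\lambda_\mu\log^2n)$ when $\lambda_\mu\ge n^{-4}$, and $\mathcal O(\sqrt{\lambda_\mu})$ otherwise.

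The indices with $\lambda_\mu<n^{-4}$ contribute $\mathcal O(1)$ in total. Indeed, at most $2n$ of them satisfy $\mu\le2n$, and beyond that point $\lambda_\mu\le n\Pr(N\ge\mu-1)$ is exponentially small and decays geometrically. Since $\sum_{\mu\ge1}\min\{1,\lambda_\mu\}\le2D(n)$,
$$
\sum_\mu v_\mu=\mathcal O\big(D(n)\log^2n\big).
$$

Dubhashi and Ranjan [3] prove that when balls enter bins independently, with arbitrary individual laws, the bin counts are negatively associated. In particular, $\mathbb E\prod_\mu u_\mu(\varphi_\mu)\le\prod_\mu\mathbb Eu_\mu(\varphi_\mu)$ for nonnegative functions that are all nondecreasing or all nonincreasing.

Let $\Sigma$ be either $\sum_\mu\xi_\mu^+(\varphi_\mu)$ or $\sum_\mu\xi_\mu^-(\varphi_\mu)$. Using $e^y\le1+y+y^2e^{|y|}$, we obtain
$$
\log\mathbb E\,e^{\pm\gamma(\Sigma-\mathbb E\Sigma)}\le\gamma^2\sum_\mu v_\mu=\mathcal O(1).
$$
Conditioning on $N=n$ and applying Jensen's inequality,
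$$
\big|\mathbb E[\Sigma\mid N=n]-\mathbb E\Sigma\big|\le\frac{\mathcal O(1)+\log(3\sqrt n)}\gamma=\mathcal O\big(\sqrt{D(n)}\log^2n\big).
$$
This bounds the first term of (12), and proves the first claim of Theorem 5.

The second claim follows because $D(m)\le D(n)$. For the last claim, the hypothesis makes $D(n)$ large, so Theorem 4 gives $D(t)\ge D(n)/4$ on $[n/2,n]$. By Theorem 1,
$$
\int_m^n\mathcal H'(t)\,dt\ge\frac{D(n)}{16}\Big(1-\frac mn\Big),
$$
which exceeds the error term when $C$ is large enough. ∎
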